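# What Does PANORAMIA Measure? A Rényi Divergence Whose Order Is Set by the Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-sample value of the PANORAMIA privacy measurement $\tilde\epsilon$ when the baseline ranks points optimally and the generator is not $c$-close for any finite $c$. For targets that respond independently to each record, $\tilde\epsilon$ converges to $(1-1/\alpha)D_\alpha$. Here $D_\alpha$ is the Rényi divergence between responses on members and non-members, and the order $\alpha$ is a tail index of the generator. Conversely, a generator for which $\tilde\epsilon$ always converges must have such an index. Over all $\epsilon$-DP training algorithms and all pointwise attacks, the largest possible limit is $\frac1\alpha\log\frac{\cosh((\alpha-1/2)\epsilon)}{\cosh(\epsilon/2)}$. For $\alpha>1$, inverting this formula turns the two numbers that PANORAMIA already returns into an asymptotically valid and tight audit.

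## 1 Introduction

Differential Privacy (DP) limits how much a trained model depends on any one record (Dwork et al., 2006). A privacy audit tests this limit with a membership inference attack (MIA), which requires non-members distributed like the training data. These are often unavailable once the model is deployed.

PANORAMIA (Kazmi et al., 2024) draws non-members from a generative model instead. Since an attack may then succeed just by recognizing synthetic data, it is compared with a baseline that has no access to the model. Each classifier yields a confidence bound, and the difference $\tilde\epsilon$ is reported.

The interpretation of $\tilde\epsilon$ assumes that the density ratio between real and generated data is bounded by $e^c$, and that the baseline's bound is close to $c$. However, $c$ is infinite in simple cases: a Gaussian with a slightly wrong mean, a perfect Gaussian sampled at temperature $0.99$, or a truncated sampler that misses part of the support. Both confidence bounds then diverge as the audit grows. We therefore ask: *when both bounds diverge, does their difference converge, and which property of the model does it measure?*

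**Our contributions.** We study the measurement with a baseline that ranks points optimally (§3). We show that it estimates a Rényi divergence whose order is set by the generator, and that no other convergent behavior is possible (§4.1). We then prove that $\tilde\epsilon\le\epsilon+o_P(1)$ for every $\epsilon$-DP algorithm and every generator with $c=\infty$. We also find the sharp bound, and a recalibration that removes the gap (§4.2). Examples show that the sampling temperature alone can reverse which of two models appears more private (§5).

## 2 Background and Related Work

Datasets are finite multisets. Two datasets are neighbors if one is obtained from the other by adding a record.

**Definition 1 (Differential Privacy).** A mechanism $M$ is $\epsilon$-DP if $\mathbb P[M(D)\in O]\le e^\epsilon\,\mathbb P[M(D')\in O]$ for all neighbors $D,D'$ and all events $O$.

**Rényi divergence.** For $Q_1\ll Q_0$, let $r=dQ_1/dQ_0$ and let $\|r\|_\alpha$ be its norm in $L^\alpha(Q_0)$. The divergence underlying Rényi DP (Mironov, 2017) satisfies
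$$(1-1/\alpha)\,D_\alpha(Q_1\|Q_0)=\log\|r\|_\alpha .$$
We read the left side as $0$ when $\alpha=1$.

**ROC curves.** For a member law $P$ and a non-member law $Q$, the best true positive rate at false positive rate $z\ge0$ is
$$R(z)=\sup\Big\{\int\phi\,dP:\ 0\le\phi\le1,\ \int\phi\,dQ\le z\Big\}.$$
This function is continuous, concave and nondecreasing, and $R(z)/z$ is nonincreasing. Likelihood ratio tests attain it.

**Auditing under distribution shift.** Kazmi et al. (2024) adapt the one-run test of Steinke et al. (2023), and interpret $\tilde\epsilon$ as a lower bound when the baseline's estimate of $c$ is tight. Cebere et al. (2026) give a global correction under an overlap assumption, and a pointwise correction that needs exact or conservative propensity scores. Tang et al. (2026) note that PANORAMIA becomes valid if one subtracts an upper bound on the largest log density ratio in the audit set. To our knowledge, no earlier work identifies the limit of $\tilde\epsilon$, or proves it sound, when $c=\infty$. Appendix C credits the tools we use.

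## 3 PANORAMIA with an Optimal Baseline

Let the data distribution $\mathcal D$ and the generator $\mathcal G$, on a standard Borel space, have densities $p,q$ with respect to $\nu=\mathcal D+\mathcal G$. Put $\rho=p/q\in[0,\infty]$. The smallest $c$ for which $\mathcal G$ is $c$-close is $\log\operatorname{ess\,sup}\rho$. **We assume throughout that $c=\infty$.** Equivalently, the ROC curve $R_b$ of $(\mathcal D,\mathcal G)$ satisfies $R_b(z)/z\to\infty$ as $z\downarrow0$.

We condition on the data used to fit the generator and classifiers, and on all training records $D_0$ outside the audit. The pair $(\mathcal D,\mathcal G)$ and the level $\beta\in(0,1)$ stay fixed as the audit size $m$ grows.

**Definition 2 (Privacy game, Kazmi et al., 2024).** For $i\le m$, independently draw $x_i^{\rm in}\sim\mathcal D$, $x_i^{\rm gen}\sim\mathcal G$ and a fair bit $S_i$. The target is $f=M(D_0\cup\{x_1^{\rm in},\dots,x_m^{\rm in}\})$. The audit point $X_i$ is $x_i^{\rm in}$ if $S_i=1$, and $x_i^{\rm gen}$ otherwise.

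**Scores.** The baseline is *optimal*: it ranks points by $\rho(x)$. It need not know the values of $\rho$. The attack ranks points by a measurable score $a(f,x)$. Ties are broken by independent uniform marks, which we regard as part of each record and which $M$ ignores.

**Measurement.** Guessing "member" on the highest-ranked points gives $V$ true and $W$ false positives. Let $L=\log(2m/\beta)$, which reflects the union bound over two classifiers and $m$ thresholds. Define $\lambda(V,W)$ by
$$\mathbb P\Big[\mathrm{Bin}\big(V+W,\tfrac{\lambda}{1+\lambda}\big)\ge V\Big]=e^{-L},\qquad \lambda(0,W)=0 .$$
A classifier's *bound* is the largest $\log\lambda(V,W)$ over thresholds, floored at zero. It is written $c_{\rm lb}$ for the baseline and $\{c+\epsilon\}_{\rm lb}$ for the attack. The measurement is
$$\tilde\epsilon_m=\max\{0,\ \{c+\epsilon\}_{\rm lb}-c_{\rm lb}\}.$$

Our upper bound covers arbitrary DP mechanisms. For exact limits we use the following targets.

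**Definition 3 (Channel target).** A target has channel $(Q_0,Q_1)$, with $r=dQ_1/dQ_0$, if its responses $Y_i$ at the audit points are independent given $(S,X)$, with $Y_i\sim Q_{S_i}$. Such a target is always audited with the optimal score $\rho(X_i)\,r(Y_i)$.

When $\mathcal D$ and $\mathcal G$ are nonatomic, a noisy histogram realizes any channel. Partition the space into cells of $\nu$-mass at most $(m+|D_0|)^{-3}$. For each cell, release an independent draw from $Q_1$ if it contains a training record, and from $Q_0$ otherwise. With probability $1-O(1/m)$, the $2m$ points of the game occupy distinct cells that avoid $D_0$, and the responses then agree with Definition 3. If $|\log r|\le\epsilon$, this mechanism is $\epsilon$-DP.

*Randomized response* is the channel with $Q_0=\mathrm{Bernoulli}(\frac1{1+e^\epsilon})$ and $Q_1=\mathrm{Bernoulli}(\frac{e^\epsilon}{1+e^\epsilon})$.

## 4 Quantifying What PANORAMIA Measures

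### 4.1 Formalizing the Measurement as a Rényi Divergence

We first replace the random measurement with a deterministic one. Put $\tau_m=2L/m$ and
$$u(w)=\inf_{s>0}\frac{1+sw}{1-e^{-s}},\qquad K_R(\tau)=\sup_{w\ge0}\frac{R(\tau w)}{u(w)} .$$
Here $L\,u(W/L)$ is the Chernoff upper confidence limit for a Poisson mean after observing $W$.

**Proposition 1.** *Consider $m$ independent observations with fair labels, drawn from $P$ for members and $Q$ for non-members, and ranked by likelihood ratio. If the ROC curve satisfies $R(z)/z\to\infty$ as $z\downarrow0$, then the bound equals*
$$\log\big(K_R(\tau_m)/\tau_m\big)+o_P(1).$$

*Proof.* In Appendix B.1.

The measurement thus depends on ROC curves near the origin. This suggests the following replacement for $c$-closeness.

**Definition 4 (Order of a generator).** The generator has order $\alpha\in[1,\infty]$ if, with $\kappa=1-1/\alpha$,
$$\lim_{z\downarrow0}\frac{R_b(wz)}{R_b(z)}=w^{\kappa}\qquad\text{for all }w>0 .$$

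**Remark 1:** A power tail $\mathcal G(\rho>t)\sim Ct^{-\alpha}$ gives order $\alpha$ when $\mathcal D\ll\mathcal G$ (Proposition 5). A small order means that severely under-generated records are relatively common.

**Remark 2:** Closeness in total variation does not control the order. Let $\mathcal G$ be uniform on $[0,1]$, and let $\mathcal D$ have distribution function $(1-\eta)z+\eta z^\kappa$ with $0<\kappa<1$. The distance is at most $\eta$, and the order is $1/(1-\kappa)$.

**Proposition 2 (Rényi limit).** *Let $\mathcal G$ have order $\alpha$. Then $c_{\rm lb}/\log m\to1/\alpha$ in probability. Consider a channel target and, if $\alpha<\infty$, assume that $\|r\|_{\alpha'}<\infty$ for some $\alpha'>\alpha$. Then, in probability,*
$$\tilde\epsilon_m\ \longrightarrow\ \Big(1-\frac1\alpha\Big)D_\alpha(Q_1\|Q_0).$$

*Proof.* In Appendix B.2.

**Remark 3:** Only leakage on the most under-generated records counts. For any finite $t_0$, the limit is unchanged if the channel is replaced on $\{\rho\le t_0\}$ by record-dependent channels with $\sup_x\|r_x\|_{\alpha'}<\infty$. When $\alpha=\infty$, take $\alpha'=\infty$ and $r$ bounded. Appendix B.2 proves this too.

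The regularity in Definition 4 is also necessary.

**Proposition 3 (Converse).** *Suppose that $\tilde\epsilon_m$ converges in distribution for every channel on $\{0,1\}$ in which $Q_0$ and $Q_1$ have full support. Then $\mathcal G$ has an order.*

*Proof.* In Appendix B.3.

Hence there are exactly two cases. Either the measurement fails to converge on some pure DP channel, or it estimates Rényi divergences of a single order.

### 4.2 Arbitrary Private Targets and Interpretation

A general training algorithm couples its responses on all $m$ points. Nevertheless, it cannot asymptotically produce a larger measurement than randomized response. For that channel, $\log\|r\|_\alpha$ equals
$$\Psi_\alpha(\epsilon)=\frac1\alpha\log\frac{\cosh\big((\alpha-\frac12)\epsilon\big)}{\cosh(\epsilon/2)},\qquad\Psi_\infty(\epsilon)=\epsilon .$$

**Proposition 4 (Soundness and sharp ceiling).** *Fix $\epsilon>0$. Let $M$ be any $\epsilon$-DP mechanism and $a(f,x)$ any attack, both allowed to depend on $m$. For every generator with $c=\infty$,*
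$$\tilde\epsilon_m\le\epsilon+o_P(1).$$
*If the generator has order $\alpha$, then*
$$\tilde\epsilon_m\le\Psi_\alpha(\epsilon)+o_P(1),$$
*and randomized response attains this value in the limit.*

*Proof.* In Appendix B.4.

Since the baseline reveals the order, the auditor can undo this contraction.

**Corollary 1 (Recalibration).** *Let $\mathcal G$ have unknown order $\alpha\in(1,\infty]$, and set*
$$\hat\alpha=\frac{\log m}{c_{\rm lb}},\qquad\hat\epsilon=\Psi_{\hat\alpha}^{-1}(\tilde\epsilon_m).$$
*Then $\hat\epsilon\le\epsilon+o_P(1)$ in the setting of Proposition 4. For randomized response, $\hat\epsilon\to\epsilon$ in probability.*

*Proof.* For $\alpha>1$, $\Psi_\alpha$ is an increasing bijection of $[0,\infty)$, and $\Psi_\alpha(\epsilon)$ is continuous in $\alpha\in(1,\infty]$. By Proposition 2, $\Psi_{\hat\alpha}(\epsilon+\eta)\to\Psi_\alpha(\epsilon+\eta)>\Psi_\alpha(\epsilon)$ in probability for every $\eta>0$. Proposition 4 gives $\mathbb P[\hat\epsilon>\epsilon+\eta]\to0$. For randomized response, argue in the same way at $\epsilon-\eta$. ∎

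**Measurement semantics.** Pure DP implies $D_\alpha\le\min\{\epsilon,\alpha\epsilon^2/2\}$ (Bun and Steinke, 2016). Therefore
$$\Psi_\alpha(\epsilon)\le\min\big\{(1-1/\alpha)\,\epsilon,\ (\alpha-1)\,\epsilon^2/2\big\}.$$
With a generator of finite order, the raw measurement misses at least a fraction $1/\alpha$ of $\epsilon$, and is at most quadratic in $\epsilon$ for very private models. Neither a stronger pointwise attack nor a larger audit set closes this gap.

## 5 Evaluation on Closed-Form Examples

### 5.1 Orders of Common Generators

A function $F$ is regularly varying with index $-\alpha$ if $F(wt)/F(t)\to w^{-\alpha}$ as $t\to\infty$, for every $w>0$.

**Proposition 5.**

1. *If $\mathcal D\not\ll\mathcal G$, the order is $1$.*
2. *If $\mathcal D\ll\mathcal G$ and $\mathcal G(\rho>t)$ is regularly varying with index $-\alpha<-1$, the order is $\alpha$.*
3. *Let $\mathcal D=\mathcal N(\theta,\Sigma)$ and $\mathcal G=\mathcal N(\hat\theta,\hat\Sigma)$ be nondegenerate, and let $T$ be the smallest eigenvalue of $\Sigma^{-1}\hat\Sigma$. If $T<1$, the order is $1/(1-T)$. If $\hat\Sigma=\Sigma$ and $\hat\theta\ne\theta$, the order is $\infty$.*

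*Proof.* In Appendix B.5.

Sampling an exactly learned Gaussian at temperature $T<1$ gives $\hat\Sigma=T\Sigma$. In every dimension, the measurement then converges to
$$T\cdot D_{1/(1-T)}(Q_1\|Q_0).$$

### 5.2 Main Privacy Measurement Results

Table 1 evaluates Proposition 2. The Gaussian channel has $Q_s=\mathcal N(s\mu,1)$, for which the limit is $(\alpha-1)\mu^2/2$.

| Target | Missing support, $\alpha=1$ | $T=0.5$, $\alpha=2$ | $T=0.9$, $\alpha=10$ | Wrong mean, $\alpha=\infty$ |
|---|---|---|---|---|
| Randomized response, $\epsilon=1$ | 0 | 0.37 | 0.87 | 1 |
| Randomized response, $\epsilon=4$ | 0 | 1.99 | 3.60 | 4 |
| Gaussian, $\mu=0.5$ | 0 | 0.125 | 1.125 | $\infty$ |

*Table 1: Limits of $\tilde\epsilon_m$, computed from the formulas.*

**Comparing models.** Sharing a baseline does not make comparisons independent of the generator. At temperature $0.5$, the first target appears to leak about three times as much as the third. At temperature $0.9$, the ranking is reversed.

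**Missing support.** If real data falls outside the generator's support with positive probability, Proposition 4 gives $\tilde\epsilon_m\to0$ for every $\epsilon$-DP target. Top-$k$ sampling can have this effect. The result is also consistent with the inconclusive tabular experiment of Kazmi et al. (2024, Appendix D), which they attribute in part to rarely generated extreme values.

**Subtracting an upper bound.** The valid variant of Tang et al. (2026) loses all power at orders $1<\alpha<\infty$, even when $\rho$ is known exactly. Corollary 1 is tight at those same orders.

**Corollary 2.** *In the setting of Proposition 4 with $1<\alpha<\infty$, we have $\{c+\epsilon\}_{\rm lb}-\max_i\log\rho(X_i)\to-\infty$ in probability.*

*Proof.* In Appendix B.5.

## 6 Impact, Limitations and Future Directions

PANORAMIA remains meaningful when no finite $c$ exists, but its scale depends on the generator. Measurements should therefore be reported together with the growth of the baseline's bound in $m$.

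Our results assume an optimally ranking baseline. They do not exclude overestimation when a learned baseline misses features that the attack uses. They are also asymptotic, with a fixed generator, and we prove no rate. The analysis turns on about $\log m$ false positives, so we expect slow convergence, particularly for $\hat\alpha$. Corollary 1 is thus not a finite-sample confidence bound. Obtaining one, and extending Proposition 4 to approximate DP, are natural next steps.

## A Notations

| Notation | Description |
|---|---|
| $R_b$ | ROC curve of $(\mathcal D,\mathcal G)$ |
| $R_r$ | ROC curve of $(\mathcal D\otimes Q_1,\ \mathcal G\otimes Q_0)$ |
| $R_\epsilon$ | $R_r$ for randomized response |
| $K_b,K_r,K_\epsilon$ | $K_R$ for these three curves |
| $\Lambda_b,\Lambda_r,\Lambda_\epsilon$ | the corresponding values of $K_R(\tau_m)/\tau_m$ |
| $\lambda^*(V,W)$ | $V/(L\,u(W/L))$ |

## B Proofs

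We first record properties of $u$ and $K_R$. By its definition, $u$ is continuous and increasing, with
$$u(0)=1,\qquad 1+w\le u(w)\le2(1+w),\qquad \lim_{w\to\infty}u(w)/w=1 .$$
Hence $\log u$ is uniformly continuous as a function of $\log(1+w)$. In particular, uniformly in $w,w'\ge0$,
$$|w'-w|=o(1+w)\ \Longrightarrow\ u(w')=(1+o(1))\,u(w).\tag{1}$$
For $w>0$, the minimizing $s$ solves $w(e^s-1-s)=1$. At this point $u(w)=we^s$ and $u'(w)=s/(1-e^{-s})$. Since $s$ decreases in $w$,
$$\frac{wu'(w)}{u(w)}=\frac{s}{e^s-1}\quad\text{increases strictly from $0$ to $1$.}\tag{2}$$
Concavity gives $R(\tau w)\le\max\{1,w\}R(\tau)$, so
$$R(\tau)/4\le K_R(\tau)\le R(\tau).\tag{3}$$
Finally, $K_R(\tau)$ is nondecreasing and $K_R(\tau)/\tau$ is nonincreasing, because the same holds for $R$.

### B.1 Proof of Proposition 1

**Lemma 1.** *For each $\eta\in(0,1)$ there is $C$ such that, for $L\ge C$ and all $V,W$, we have $\lambda\le\lambda^*/(1-\eta)$. If also $\lambda^*\ge C$, then $\lambda\ge\frac{1-\eta}{1+\eta}\lambda^*$.*

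*Proof.* The case $V=0$ is trivial. Otherwise, by the identity between binomial tails and beta distributions, $\lambda$ is the $e^{-L}$-quantile of $\Gamma_V/\Gamma_{W+1}$, a ratio of independent gamma variables. Also, $\mathbb P[\Gamma_{W+1}\ge\mu]=\mathbb P[\mathrm{Poi}(\mu)\le W]$.

Put $U=L\,u(W/L)$ and $I(\mu)=\sup_{s>0}\{\mu(1-e^{-s})-sW\}$. The definition of $u$ gives
$$I((1+\eta)U)\ge(1+\eta)L,\qquad I((1-\eta)U)\le(1-\eta)L .$$
If $\lambda^*\ge C$, then $V\ge CL$. For large $C$, Chernoff's bound gives
$$\mathbb P\Big[\frac{\Gamma_V}{\Gamma_{W+1}}\le\frac{(1-\eta)V}{(1+\eta)U}\Big]\le e^{-\eta^2V/2}+e^{-(1+\eta)L}\le e^{-L}.$$
This proves the lower bound.

For the upper bound, let $\mu=(1-\eta)U$. The median of $\Gamma_V$ is below $V$, so
$$\mathbb P[\Gamma_V/\Gamma_{W+1}\le V/\mu]\ge\tfrac12\,\mathbb P[\mathrm{Poi}(\mu)\le W].$$
If $\mu\le W$, the right side is at least $1/4$. If $\mu>W$, then $u(w)/w\to1$ forces $W\le C_\eta L$. In this case $I(\mu)=\mu-W-W\log(\mu/W)$, and Stirling's bound gives
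$$\mathbb P[\mathrm{Poi}(\mu)=W]\ge\frac{e^{-I(\mu)}}{e\sqrt{W+1}}\ge\frac{e^{-(1-\eta)L}}{e\sqrt{C_\eta L+1}}>2e^{-L}$$
for large $L$. In both cases $\lambda\le V/\mu$. ∎

**Lemma 2.** *Let $N(z)$ count how many of $m$ i.i.d. real variables are at most $z$. Then, uniformly over their law,*
$$\sup_z\frac{|N(z)-\mathbb EN(z)|}{\mathbb EN(z)+L}\to0\quad\text{in probability.}$$

*Proof.* By the quantile transform, we may take the variables uniform on $[0,1]$. Fix $\eta\in(0,1)$. Consider $z=1$ and the points of $[0,1]$ where $mz=\eta L(1+\eta)^j$ for some integer $j\ge0$. By Chebyshev's inequality, $|N(z)-mz|\le\eta mz$ at all these points, except with probability at most $\sum_j\eta^{-3}L^{-1}(1+\eta)^{-j}\to0$. Monotonicity then gives $|N(z)-mz|\le3\eta(mz+L)$ everywhere. ∎

We now prove the proposition. Let $Z_i$ be the probability that a fresh draw from $Q$ is ranked above observation $i$. Under $Q$ it is uniform. Under $P$ its distribution function is $R$, by the Neyman–Pearson lemma.

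Let $V(z)$ and $W(z)$ count members and non-members with $Z_i\le z$. Their means are $LR(z)/\tau_m$ and $Lz/\tau_m$. Almost surely, ties occur only at $Z_i=0$, where all points are members. Maximizing $\lambda^*$ over thresholds is therefore the same as maximizing over $z\in[0,1]$.

Apply Lemma 2 to each count, assigning the value $2$ to points of the other class. With (1), this gives, uniformly in $z$,
$$\lambda^*(V(z),W(z))=(1+o_P(1))\frac{R(z)}{\tau_m\,u(z/\tau_m)}+o_P(1).$$
The supremum of the fraction is $K_R(\tau_m)/\tau_m$, which tends to infinity by (3). Lemma 1 then lets us replace $\max\lambda^*$ by $\max\lambda$. ∎

### B.2 Proof of Proposition 2

Iterating Definition 4 with $w=2$ gives $R_b(z)=z^{\kappa+o(1)}$. Since $\log(1/\tau_m)\sim\log m$, Proposition 1 and (3) give $c_{\rm lb}/\log m\to1-\kappa=1/\alpha$.

As $R_r\ge R_b$, Proposition 1 also applies to the attack. Whether or not $\mathcal G$ has an order, it yields
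$$\tilde\epsilon_m=\log\frac{K_r(\tau_m)}{K_b(\tau_m)}+o_P(1).\tag{4}$$
In $K_R(\tau)=\sup_zR(z)/u(z/\tau)$, the terms with $z$ above any fixed $z_1>0$ are at most $\tau/z_1=o(K_b(\tau))$. It therefore suffices to show that $R_r(z)/R_b(z)\to\|r\|_\alpha$ as $z\downarrow0$.

Given the response $y$, a test spends some false positive rate $zg(y)$, and the best such test has power $R_b(zg(y))$. With expectations taken under $Q_0$,
$$R_r(z)=\sup\big\{\mathbb E[r\,R_b(zg)]:\ g\ge0,\ \mathbb Eg\le1\big\}.\tag{5}$$
Write $\psi_z(w)=R_b(zw)/R_b(z)$, so that $\psi_z(w)\to w^\kappa$ for $w>0$.

*Lower bound.* For $\alpha<\infty$, take $g=r^\alpha/\mathbb Er^\alpha$. Fatou's lemma gives
$$\liminf_{z\downarrow0}R_r(z)/R_b(z)\ge\mathbb E[rg^\kappa]=\|r\|_\alpha .$$
For $\alpha=\infty$, take $g$ proportional to $\mathbf 1\{r>t\}$ and let $t\uparrow\|r\|_\infty$.

*Upper bound.* Fix $\eta>0$. By monotonicity, $\psi_z(w)\le w^\kappa+\eta$ on any fixed bounded interval once $z$ is small, with the convention $0^0=1$. If $\alpha=\infty$, concavity also gives $\psi_z(w)\le w$ for $w\ge1$. Then (5) bounds the ratio by $\|r\|_\infty+\eta$.

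If $\alpha<\infty$, choose $\kappa<\kappa''<\kappa'=1-1/\alpha'$. There is $z_0>0$ such that $R_b(2z)\le2^{\kappa''}R_b(z)$ for $z\le z_0$. Iterating, and using $R_b\le1$ beyond $z_0$, gives $\psi_z(w)\le2w^{\kappa''}/R_b(z_0)$ for $z\le z_0$ and $w\ge1$. Thus, for small $z$,
$$\psi_z(w)\le w^\kappa+\eta+\eta w^{\kappa'}\qquad\text{for all }w\ge0 .$$
Hölder's inequality in (5) bounds the ratio by $\|r\|_\alpha+\eta+\eta\|r\|_{\alpha'}$. Let $\eta\downarrow0$. ∎

*Proof of Remark 3.* By Hölder's inequality, a test of size $z$ gains power $O(t_0z^{1-1/\alpha'})=o(R_b(z))$ from $\{\rho\le t_0\}$, under either target. The two ROC curves therefore differ by $o(R_b(z))$. Proposition 1 applies to both, so the limits agree. ∎

### B.3 Proof of Proposition 3

*Step 1: $K_b$ varies regularly.* Fix $y>1$ and $\eta\in(0,1)$. Take $Q_0=\mathrm{Bernoulli}(1/y)$ and $Q_1=(1-\eta)\delta_1+\eta Q_0$. The objective in (5) becomes
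$$(1-\eta)R_b(zg(1))+\eta\,\mathbb ER_b(zg).$$
The constraint forces $g(1)\le y$, and equality is feasible. Jensen's inequality gives $\mathbb ER_b(zg)\le R_b(z)$. Hence $(1-\eta)R_b(yz)\le R_r(z)\le R_b(yz)$, and so
$$(1-\eta)K_b(y\tau)\le K_r(\tau)\le K_b(y\tau).$$
By (4) and the hypothesis, $K_r(\tau_m)/K_b(\tau_m)$ converges. Since $\eta$ is arbitrary, so does $K_b(y\tau_m)/K_b(\tau_m)$.

Because $\tau_{m+1}/\tau_m\to1$, the two monotonicity properties of $K_b$ extend this limit to $\tau\downarrow0$. The limit is multiplicative and monotone in $y$, and lies in $[1,y]$. It therefore equals $y^\kappa$ for some $\kappa\in[0,1]$. Taking reciprocals covers $0<y<1$.

*Step 2: passing to a limit curve.* The functions $w\mapsto R_b(\tau w)/K_b(\tau)$ are concave, nondecreasing and at most $4\max\{1,w\}$. Along any sequence $\tau\downarrow0$, a subsequence converges locally uniformly on $(0,\infty)$ to a concave nondecreasing function $\psi$.

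Let $F$ be nonnegative, concave and nondecreasing, and let $\xi\in(0,1)$. Then $F(w)/u(w)\le F(\xi)$ for $w\le\xi$, and $F(w)/u(w)\le\xi F(1/\xi)$ for $w\ge1/\xi$. Restricting $\sup F/u$ to $[\xi,1/\xi]$ thus loses at most a factor $\max\{u(\xi),\xi u(1/\xi)\}$, which tends to $1$ as $\xi\downarrow0$. The supremum defining $K_b(y\tau)/K_b(\tau)$ therefore passes to the limit:
$$\sup_{w>0}\frac{\psi(yw)}{u(w)}=y^\kappa\qquad\text{for all }y>0 .$$

*Step 3: identifying the curve.* Let $B=\inf_{w>0}u(w)w^{-\kappa}$ and $\vartheta(v)=\psi(v)/(Bv^\kappa)$. The last display becomes
$$\sup_{w>0}\ \vartheta(yw)\cdot\frac{Bw^\kappa}{u(w)}=1\qquad\text{for all }y>0 .$$
Taking $y=v/w$ and optimizing over $w$ shows that $\vartheta(v)\le1$. Both factors are thus at most $1$, and for each $y$ both tend to $1$ along a maximizing sequence $w_j$. By (2), there are three cases.

- If $0<\kappa<1$, then $w_j$ tends to the unique minimizer $w_\kappa$ of $u(w)w^{-\kappa}$. By continuity, $\vartheta(yw_\kappa)=1$ for every $y$.
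- If $\kappa=0$, then $w_j\to0$. Here $\vartheta$ is nondecreasing, with $\vartheta(0+)=1$.
- If $\kappa=1$, then $w_j\to\infty$. Here $\vartheta$ is nonincreasing, with $\vartheta(\infty)=1$.

In every case $\vartheta\equiv1$. All subsequential limits coincide, so $R_b(\tau w)/K_b(\tau)\to Bw^\kappa$. Dividing by the case $w=1$ gives Definition 4. ∎

### B.4 Proof of Proposition 4

Given $X_i$, changing $S_i$ in Definition 2 replaces a training record instead of removing it. To avoid the resulting factor of two in $\epsilon$, we randomize the dataset size. For a set $B$, write $V(B)=\#\{i:S_i=1,\ X_i\in B\}$.

**Lemma 3.** *Let $M$ be $\epsilon$-DP, let $B=B(f)$ be a jointly measurable set determined by the model, and put $\mu=\frac m2\mathcal D(B)$. For each $\eta\in(0,1)$ there is $C_\eta$ such that, with probability $1-O(m^{-2})$,*
$$(1-\eta)e^{-\epsilon}\mu-C_\eta L\le V(B)\le(1+\eta)e^\epsilon\mu+C_\eta L .$$
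*The constants do not depend on $M$ or $B$.*

*Proof.* Play the game with $N\sim\mathrm{Poi}(m)$ pairs, keeping $M$, $B$ and $L$ unchanged. The displayed members form a Poisson process $\Pi$ of intensity $\frac m2\mathcal D$, independent of the other training records. The Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that, for $F\ge0$,
$$\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\frac m2\int\mathbb EF(x,\Pi+\delta_x)\,\mathcal D(dx).$$
Let $f^x$ be the model trained with $x$ added. For every event $O$ and integer $k\ge0$, we obtain
$$(k+1)\,\mathbb P[f\in O,\ V(B)=k+1]=\frac m2\int\mathbb P\big[f^x\in O,\ x\in B(f^x),\ \Pi(B(f^x))=k\big]\,\mathcal D(dx).$$
For fixed $x$ and fixed data, the event on the right concerns only the model. By DP, replacing $f^x$ with $f$ changes its probability by a factor in $[e^{-\epsilon},e^\epsilon]$. After this replacement, the right side equals $\mathbb E[\mu\,\mathbf 1\{f\in O,\ V(B)=k\}]$.

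Hence $\pi_k=\mathbb P[V(B)=k\mid f]$ almost surely satisfies
$$e^{-\epsilon}\mu\,\pi_k\le(k+1)\pi_{k+1}\le e^\epsilon\mu\,\pi_k .$$
Given $f$, the count thus lies between $\mathrm{Poi}(e^{-\epsilon}\mu)$ and $\mathrm{Poi}(e^\epsilon\mu)$ in likelihood ratio order, and so in stochastic order. For suitable $C_\eta$, Bernstein's inequality bounds the failure probability by $2e^{-3L}\le2m^{-3}$. Conditioning on $N=m$, which has probability at least $1/(e\sqrt m)$, recovers the original game. ∎

We now compare the given mechanism with randomized response. In the rest of this proof, $r$ denotes the likelihood ratio of that channel.

*Step 1: a reference set that does not depend on the model.* Let $Z(f,x)$ be the probability that the attack ranks a fresh generated point above $x$. Put $A_z=\{x:Z(f,x)\le z\}$, so that $\mathcal G(A_z)=z$.

Fix $z\in(0,1]$ and a supergradient $t\ge0$ of $R_\epsilon$ at $z$. Maximizing power minus $t$ times size over all tests gives
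$$R_\epsilon(z)-tz=\int\mathbb E(pr-tq)_+\,d\nu .$$
Define $h(x)\in[0,1]$ by requiring $e^\epsilon(1-h)+e^{-\epsilon}h$ to equal $tq/p$ clipped to $[e^{-\epsilon},e^\epsilon]$, with $h=0$ where $p=0$. For $\phi\in\{0,1\}$, we claim that
$$p\big[h+e^\epsilon(1-h)\phi-e^{-\epsilon}h(1-\phi)\big]-tq\phi\le\mathbb E(pr-tq)_+ .\tag{6}$$
If $tq\ge e^\epsilon p$, the left side is at most $0$. If $tq\le e^{-\epsilon}p$, it is at most $p-tq=\mathbb E(pr-tq)$. In between, both sides equal $(e^\epsilon p-tq)/(1+e^\epsilon)$.

Give each record a further independent uniform mark $\omega$, ignored by the mechanism and the attack. Let $H=\{\omega\le h(x)\}$. Integrating (6) with $\phi=\mathbf 1_{A_z}$ yields
$$\mathcal D(H)+e^\epsilon\,\mathcal D(A_z\setminus H)-e^{-\epsilon}\,\mathcal D(H\setminus A_z)\le R_\epsilon(z).\tag{7}$$
The left side is at least $(1-e^{-\epsilon})\mathcal D(H)+e^\epsilon\mathcal D(A_z\setminus H)$. Each of its three terms is therefore at most $R_\epsilon(z)/(1-e^{-\epsilon})$ in absolute value.

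*Step 2: true positives.* We have
$$V(A_z)=V(H)+V(A_z\setminus H)-V(H\setminus A_z).$$
The set $H$ is deterministic, so $V(H)$ is binomial with mean $\frac m2\mathcal D(H)$. Apply Bernstein's inequality to this term and Lemma 3 to the other two. By (7) and a union bound, with probability $1-O(1/m)$,
$$V(A_z)\le(1+C_\epsilon\eta)\,\frac m2R_\epsilon(z)+3C_\eta L\qquad\text{for all }z\in\{\tfrac1m,\tfrac2m,\dots,1\},$$
where $C_\epsilon=3/(1-e^{-\epsilon})$.

*Step 3: false positives.* The generated audit points are independent of $f$ and of the members, so their values of $Z$ are i.i.d. uniform. For any threshold, take the value of $Z$ at the last guessed point and round it up to a grid point $z$. Then $V\le V(A_z)$.

Rounding changes $z/\tau_m$ by at most $1/(2L)$. Lemma 2 and (1) therefore give $u(W/L)=(1+o_P(1))\,u(z/\tau_m)$, uniformly over thresholds. On the event of Step 2,
$$\max\lambda^*\le(1+C_\epsilon\eta+o_P(1))\,\Lambda_\epsilon+3C_\eta .$$
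Since $\Lambda_\epsilon\to\infty$ and $\eta$ is arbitrary, Lemma 1 gives $\{c+\epsilon\}_{\rm lb}\le\log\Lambda_\epsilon+o_P(1)$. Applying Proposition 1 to the baseline,
$$\tilde\epsilon_m\le\log(\Lambda_\epsilon/\Lambda_b)+o_P(1).$$

*Step 4: conclusion.* Since $r\le e^\epsilon$, Jensen's inequality in (5) gives $R_\epsilon\le e^\epsilon R_b$. Thus $\log(\Lambda_\epsilon/\Lambda_b)\le\epsilon$ for every generator. If the generator has order $\alpha$, Appendix B.2 shows that this logarithm tends to $\Psi_\alpha(\epsilon)$. Proposition 2 gives attainment. ∎

### B.5 Proofs of Proposition 5 and Corollary 2

*Proof of Proposition 5.* In part 1, $R_b$ is continuous and $R_b(0)>0$, so $R_b(wz)/R_b(z)\to1$.

In part 2, $R_b(z)=\int_0^z\rho^\downarrow(v)\,dv$, where $\rho^\downarrow$ is the upper quantile function of $\rho$ under $\mathcal G$. Inversion makes $\rho^\downarrow$ regularly varying at zero with index $-1/\alpha$. By Karamata's theorem, integration raises this index by one (both facts are in Bingham et al., 1987, §1.5).

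In part 3, change coordinates so that $\mathcal D=\mathcal N(0,I)$ and $\hat\Sigma=\mathrm{diag}(T_j)$. Under $\mathcal G$, for independent standard normals $\zeta_j$ and constants $b_j$,
$$\log\rho=\text{const}+\sum_j\Big(\frac{1-T_j}{2}\zeta_j^2+b_j\zeta_j\Big).$$
Up to a constant, the terms with $T_j=T$ sum to $(1-T)\chi/2$, where $\chi$ is a possibly noncentral chi-square variable. Its density is asymptotic to $Cs^\gamma e^{-s/2+b\sqrt s}$ for some constants $C,\gamma,b$. Hence $e^{(1-T)\chi/2}$ has a regularly varying tail with index $-\alpha=-1/(1-T)$.

The remaining factor of $\rho$ is independent and has a finite moment of some order above $\alpha$. Breiman's lemma (1965) states that multiplying by such a factor multiplies the tail asymptotically by the factor's $\alpha$-th moment. Part 2 now applies.

For a pure mean shift, $R_b(z)=\Phi(\Phi^{-1}(z)+\Delta)$ with $\Delta>0$. Mills' ratio gives $zR_b'(z)/R_b(z)\to1$, so $\kappa=1$. ∎

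*Proof of Corollary 2.* Fix $\xi>0$ and put $z=\xi\tau_m$. Define $Z_i$ for the baseline as in Appendix B.1. The number of generated audit points with $Z_i\le z$ is binomial with mean $\xi L\to\infty$, so such a point exists with probability tending to one. By concavity of $R_b$, it satisfies
$$\rho(X_i)\ge\frac{R_b(2z)-R_b(z)}{z}\sim(2^\kappa-1)\,\xi^{\kappa-1}\,\frac{R_b(\tau_m)}{\tau_m}.$$
Appendix B.4 and (3) give $\{c+\epsilon\}_{\rm lb}\le\epsilon+\log(R_b(\tau_m)/\tau_m)+o_P(1)$. Since $0<\kappa<1$, letting $\xi\downarrow0$ proves the claim. ∎

## C Extended Related Work

The $\alpha$-th moment in Proposition 2 arises as in Breiman's lemma, and Appendix B.2 proves a version of that lemma for ROC curves. Its domination argument is a Potter bound, and Step 1 of Appendix B.3 ends with Karamata's characterization of regular variation (Bingham et al., 1987).

Lemma 3 is a DP generalization bound in the line of Dwork et al. (2015). Its proof uses the classical comparison of point processes through conditional intensities (Georgii and Küneth, 1997). Kairouz et al. (2015) show that randomized response is extremal for one pair of neighboring datasets. Proposition 4 needs a high-probability analogue for $m$ points coupled by one model, uniformly over thresholds.

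Keinan et al. (2025) study why one-run audits fall short of $\epsilon$ without distribution shift. The gap found here has a different source, since it affects randomized response, on which those audits are tight. Kim et al. (2026) audit Rényi DP directly, with variational estimators at an order chosen by the auditor. The pointwise correction of Cebere et al. (2026) and the score transport of Yang et al. (2026) use different statistics under different assumptions, and our ceiling does not apply to them.
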